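\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Not Clipping in\\ Decentralized Online Linear Regression}
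\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online linear regression, each of $N$ agents commits to a model in $\R^d$ that is scored on the examples of the whole network. Qiu, Zhang and Wan (2026) obtained regret $\lambda\|\bx\|_2^2+\order(\log^2T)$ against every comparator $\bx$, for any fixed $\lambda>0$, when predictions are clipped to the label range. We show that clipping cannot be removed, and we determine what removing it costs. Let features and labels be bounded by one, and let $W_i$ be the sum of the graph distances from agent $i$ to the other agents. On every connected graph with $N\ge2$, the smallest $V$ for which agent $i$ can guarantee unclipped regret $\lambda\|\bx\|_2^2+V$ is
\[
\frac{NT}{1+d\big(e^{2\lambda/(dW_i)}-1\big)},
\]
up to universal constant factors and additive terms that grow at most as $\log^2T$. Thus $V$ is linear in $T$ for every fixed $\lambda$, even with two agents, one dimension and unlimited messages. The rate $\log^2T$ is attainable exactly when $\lambda\ge\frac12dW_i(\ln T-2\ln\ln T)-\order(1)$. The lower bound uses examples that are still in transit to simulate label noise as large as the comparator. The matching algorithm pools weighted ridge objectives across unequal delays.
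\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized online convex optimization (D-OCO), agents on a graph observe private losses, talk to their neighbors, and are each charged the sum of all losses at their own decision \citep{yan2013,hosseini2013}. Least squares is a basic instance. Every agent collects its own features and labels, and wants a parameter vector that fits the data of the entire network.

On bounded domains, the optimal regret is known up to logarithmic factors for convex and strongly convex losses \citep{wan2024} and for exp-concave losses \citep{qiu2026}. The latter paper also treats decentralized online linear regression (D-OLR) over all of $\R^d$. For any fixed $\lambda>0$, the proof of its Theorem~3 gives regret
\begin{equation}\label{eq:source}
\lambda\|\bx\|_2^2+\order\big(Nd(1-\sigma_2)^{-1/2}\log^2T\big)\qquad\text{for all }\bx\in\R^d,
\end{equation}
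where $T$ is the horizon and $1-\sigma_2$ is the spectral gap of the gossip matrix.

This guarantee scores the agent after its predictions have been clipped to the label range. It does not bound the squared loss of the parameter vector itself, which is the usual D-OCO objective. Clipping enters the analysis as a way to control gossip and delay errors, and a single agent does not need it \citep{vovk2001,azoury2001}. One may therefore hope that exact communication or a better algorithm would make it unnecessary.

\begin{quote}
\centering
\emph{How much of the guarantee \eqref{eq:source} survives when the linear model itself is scored?}
\end{quote}

\paragraph{Our contributions.}
We answer this question for every connected graph and every agent. Let $H$ and $Y$ bound the features and labels, and let $W_i=\sum_j\mathrm{dist}(i,j)$.

\begin{itemize}[leftmargin=*]
\item Our main result is a lower bound (Theorem~\ref{thm:lower}). If agent $i$ guarantees unclipped regret $\lambda\|\bx\|_2^2+V$, then, up to an additive term independent of $T$,
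\[
V=\Omega\left(\frac{NY^2T}{1+d(e^{\nu}-1)}\right),\qquad\text{where }\nu=\frac{2\lambda}{dW_iH^2}.
\]
The bound holds against an oblivious adversary, for randomized algorithms with messages of any size. In particular, without clipping, the second term of \eqref{eq:source} cannot be replaced by anything sublinear in $T$.

\item We give a deterministic algorithm that matches this expression up to a universal constant and an additive $\order(dW_iY^2\log^2T)$ (Theorem~\ref{thm:upper}). The exponent $\nu$ is the same in both bounds, including its constant.

\item Together, the bounds give a sharp threshold (Corollary~\ref{cor:threshold}). The rate $\log^2T$ is attainable if and only if $\lambda\ge\frac12dW_iH^2(\ln T-2\ln\ln T)-\order(1)$. At $\lambda=\frac a2dW_iH^2\ln T$ with $a<1$, the optimal $V$ is $\Theta(T^{1-a})$.
\end{itemize}

\subsection{Related Works}

\paragraph{Decentralized and delayed online learning.}
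The lower bounds of \citet{wan2024} and \citet{qiu2026} repeat a loss at distant agents for as long as news of it cannot arrive. We use the same principle, with a separate duration for each agent and a random starting time. Running interleaved copies of a learner is a standard way to handle delays \citep{weinberger2002,joulani2013}. Separate copies do not suffice for our upper bound, because one model must serve examples with different delays in the same round. \citet{qiu2025} study curved losses and online regression under delayed feedback.

\paragraph{Online linear regression.}
When the learner sees the feature before choosing its model, the Vovk--Azoury--Warmuth forecaster has logarithmic regret for every $\lambda>0$ \citep{vovk2001,azoury2001}; see \citet{gaillard2019} and \citet{mayo2022} for lower bounds. In that protocol, \citet{chen2026} prove linear regret for $d\ge2$ when there is no norm penalty at all. When the model must be chosen first, gradient descent gives an additive term of order $T/\lambda$ \citep{cesabianchi1996}. The algorithm closest to ours is that of \citet{moroshko2014}. It reweights ridge regression, and its logarithmic regret term is multiplied by the comparator's largest loss. We borrow its weights. What we add is the pooling step, which produces the exact factor $W_i$.

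\paragraph{Lower bounds for linear predictors.}
The closest lower bounds concern $n$ i.i.d.\ samples and comparators in a ball of known radius $B\ge2Y$, with $H=1$. \citet{shamir2015} shows that an estimator returning a linear predictor has excess risk $\Omega(\min\{Y^2,(B^2+dY^2)/n,BY/\sqrt n\})$. His idea of mixing frequent short features with rare long ones is also our starting point. \citet{vaskevicius2023} show that constrained least squares can lose a further factor $\sqrt d$, using examples that have both high leverage and large residuals. The first bound does not multiply the norm by the dimension, and the second concerns one estimator. Neither identifies a leading constant, which in our problem determines the power of $T$. Our adversary is sequential and makes the gradients at a reference sequence have mean zero, as in minimax analyses of quadratic games \citep{abernethy2009}.

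\section{Preliminaries}
\label{sec:pre}

We write $[m]=\{1,\dots,m\}$. The agents are the vertices of a connected undirected graph $\mathcal G=([N],E)$ with $N\ge2$, and the horizon is $T\ge2$. The protocol is that of \citet[Section~4]{qiu2026}. In round $t$, agent $j$ sees its own feature $\bh_{t,j}\in\R^d$, chooses $\bx_j(t)\in\R^d$, and then sees its own label $y_{t,j}$. The round ends with one exchange of messages between neighbors. We place no restriction on the messages, so gossip is a special case.

\begin{assumption}\label{asm:bounded}
For known $H,Y>0$, all examples satisfy $\|\bh_{t,j}\|_2\le H$ and $|y_{t,j}|\le Y$.
\end{assumption}

With $f_{t,j}(\bx)\triangleq\frac12(\inner{\bh_{t,j},\bx}-y_{t,j})^2$, the unclipped regret of agent $i$ is
\[
\Reg_{T,i}(\bx)\triangleq\sum_{t=1}^T\sum_{j=1}^N\big(f_{t,j}(\bx_i(t))-f_{t,j}(\bx)\big).
\]

\begin{definition}
For $\lambda\ge0$, let
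\[
\cV_{T,i}(\lambda)\triangleq\inf_{\text{algorithms}}\ \sup_{\text{examples}}\ \E\sup_{\bx\in\R^d}\big\{\Reg_{T,i}(\bx)-\lambda\|\bx\|_2^2\big\}.
\]
The examples are fixed in advance and satisfy Assumption~\ref{asm:bounded}. The algorithm may know $\mathcal G$, $T$ and $\lambda$, and may use shared randomness.
\end{definition}

The function $\cV_{T,i}$ is nonincreasing. \emph{Blank} examples $(\mathbf0,0)$ show that $\cV_{T,i}\ge0$, and the zero model shows that $\cV_{T,i}\le NY^2T/2$.

Fix an agent $i$, and set
\[
r_j\triangleq\mathrm{dist}(i,j),\qquad r\triangleq\max_jr_j,\qquad W=W_i\triangleq\sum_{j=1}^Nr_j.
\]
Then $r_i=0$ and $N-1\le W\le Nr$. Information travels one edge per round. Hence $\bx_i(t)$ is a function of the random seed, the feature $\bh_{t,i}$, the earlier examples of agent $i$, and the examples $(\bh_{t',j},y_{t',j})$ with $j\ne i$ and $t'\le t-r_j$. Conversely, relaying examples along shortest paths delivers all of these to agent $i$. Our bounds are stated in terms of
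\[
\nu\triangleq\frac{2\lambda}{dW_iH^2},\qquad \cR_{T,i}(\lambda)\triangleq\frac{NY^2T}{1+d(e^\nu-1)}.
\]

\paragraph{Other notations.}
Unmarked norms are Euclidean, and $\|\bx\|_A^2=\bx^\top A\bx$. The symbols $c,C,C_1,C_2$ denote positive universal constants, which we have not optimized. Replacing $(\bh,y,\bx,\lambda)$ by $(\bh/H,\,y/Y,\,H\bx/Y,\,\lambda/H^2)$ divides both the losses and the penalty by $Y^2$. We therefore take $H=Y=1$ in the algorithm, the lemmas and the proofs.

\section{Decentralized Online Linear Regression without Clipping}
\label{sec:main}

We first show that $\cR_{T,i}(\lambda)$ is achievable (Sections~\ref{sec:upper} and~\ref{sec:analysis}). The analysis identifies the quantity that an adversary must make large, and Section~\ref{sec:lower} constructs such an adversary.

\subsection{Upper Bound}
\label{sec:upper}

Agent $i$ keeps one quadratic objective for each example on which it has been scored but which it has not yet fully observed. When the example arrives, its loss is added to that objective. In each round one objective per agent becomes available in this way. Algorithm~\ref{alg:pool} averages these objectives, plays the minimizer, and assigns the average to the $N$ examples of the new round.

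The local example is treated differently, because its feature is known in advance. As in the Vovk--Azoury--Warmuth forecaster, the quadratic part of its loss is added before the decision. Only the affine part is delayed, so the objective that waits for it can have a small weight $\beta$. Define
\[
(\beta_j,\bar r_j)\triangleq(1,r_j)\ \text{ for }j\ne i,\qquad(\beta_i,\bar r_i)\triangleq(\beta,1),\qquad\kappa\triangleq\sum_j\beta_j,\qquad K\triangleq\sum_j\beta_j\bar r_j=W+\beta.
\]

\begin{algorithm}[ht]
\caption{Pooled weighted ridge regression for agent $i$}
\label{alg:pool}
\textbf{Input:} regularization $\mu\ge2$, local weight $\beta\in(0,1]$\;
\textbf{Initialization:} $F_{t,j}(\bx)=\frac\mu2\|\bx\|^2$ for all $t\le0$ and $j\in[N]$\;
\For{$t=1,\dots,T$}{
Observe $\bh_{t,i}$ and form $F_t(\bx)=\frac1\kappa\big(\frac12\inner{\bh_{t,i},\bx}^2+\sum_j\beta_jF_{t-\bar r_j,j}(\bx)\big)$\;
Play $\bx_i(t)=\argmin_\bx F_t(\bx)$, and let $A_t=\nabla^2F_t$\;
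Observe $y_{t,i}$ and set $F_{t,i}(\bx)=F_t(\bx)+\frac1\beta\big(\frac12y_{t,i}^2-y_{t,i}\inner{\bh_{t,i},\bx}\big)$\;
Relay examples along shortest paths\;
For each example $(\bh_{t',j},y_{t',j})$ that arrives, set $F_{t',j}=F_{t'}+f_{t',j}\big/\big(1-\bh_{t',j}^\top A_{t'}^{-1}\bh_{t',j}\big)$\;
}
\end{algorithm}

Write $q_{t,j}\triangleq\bh_{t,j}^\top A_t^{-1}\bh_{t,j}$. By induction every Hessian dominates $\mu I_d$, so $q_{t,j}\le1/\mu\le1/2$ and the algorithm is well defined.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:bounded}, for every connected graph, every agent $i$, every $d\ge1$ and every $\lambda\ge0$,
\[
\cV_{T,i}(\lambda)\le C\,\cR_{T,i}(\lambda)+C\,dW_iY^2\ln^2T.
\]
The bound is attained by the zero model or by Algorithm~\ref{alg:pool} with suitable $\mu$ and $\beta$.
\end{theorem}

The messages do not depend on the decisions, so all agents attain their bounds simultaneously. Each message carries $\order(Nd)$ numbers. We do not know whether gossip averages of sufficient statistics can attain the same exponent.

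\subsection{Analysis of Algorithm~\ref{alg:pool}}
\label{sec:analysis}

We outline the argument here and give the details in Appendix~\ref{app:upper}. The weight $1/(1-q_{t,j})$, taken from \citet{moroshko2014}, makes the minimum of an objective grow by exactly the loss that the agent paid. Averaging objectives cannot decrease the weighted sum of their minima. These two facts give the following decomposition.

\begin{lemma}\label{lem:decomp}
For every $\bx\in\R^d$, Algorithm~\ref{alg:pool} satisfies
\[
\Reg_{T,i}(\bx)\le\frac{K\mu}2\|\bx\|^2+\sum_{t=1}^T\sum_{j\ne i}\frac{q_{t,j}}{1-q_{t,j}}f_{t,j}(\bx)+\frac1{2\beta}\sum_{t=1}^Tq_{t,i}.
\]
\end{lemma}

The usual matrix potentials also move in the favorable direction under averaging.

\begin{lemma}\label{lem:potential}
For all weights $\omega_{t,j}\in[0,1]$,
\[
\sum_{t=1}^T\sum_{j=1}^N\ln(1+\omega_{t,j}q_{t,j})\le Kd\ln\Big(1+\frac{\sum_{t,j}\omega_{t,j}}{K\mu d}\Big),\qquad\sum_{t=1}^T\sum_{j\ne i}q_{t,j}^2\le\frac{Kd}\mu.
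\]
\end{lemma}

Since $f_{t,j}(\bx)\le\frac12(1+\|\bx\|)^2$, the main term for a large comparator is about $\frac12dW\|\bx\|^2\ln\frac{NT}{Wd^2\|\bx\|^2}$. Subtracting $\lambda\|\bx\|^2=\frac12dW\nu\|\bx\|^2$ and maximizing over $\|\bx\|$ gives a quantity of order $NTe^{-\nu}/d$.

\subsection{Lower Bound}
\label{sec:lower}

The estimate $f_{t,j}(\bx)\le\frac12(1+\|\bx\|)^2$ looks wasteful, because a good comparator has average loss at most $1/2$. Our main theorem shows that no algorithm can improve on the resulting bound.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm:bounded}, for every connected graph, every agent $i$, every $d\ge1$ and every $\lambda\ge0$,
\[
\cV_{T,i}(\lambda)\ge c\,\cR_{T,i}(\lambda)-dNrY^2.
\]
\end{theorem}

Since $e^\nu\le1+d(e^\nu-1)\le de^\nu$, the two theorems immediately give the following.

\begin{corollary}\label{cor:threshold}
Fix $\mathcal G,i,d,H,Y$, let $\lambda_0=\frac12dW_iH^2$, and let $T\to\infty$.
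\begin{enumerate}[label=(\roman*),nosep]
\item For every fixed $\lambda$, $\cV_{T,i}(\lambda)=\Theta(T)$.
\item For every $a\in[0,1)$, $\cV_{T,i}(a\lambda_0\ln T)=\Theta(T^{1-a})$.
\item $\cV_{T,i}(\lambda_T)=\order(\log^2T)$ if and only if $\lambda_T\ge\lambda_0(\ln T-2\ln\ln T)-\order(1)$.
\end{enumerate}
\end{corollary}

On the cycle used by \citet{qiu2026}, $W_i=\lfloor N^2/4\rfloor=\Theta(N(1-\sigma_2)^{-1/2})$. There, removing clipping raises the coefficient of $\|\bx\|^2$ in \eqref{eq:source} from an arbitrarily small constant to $\Theta(Nd(1-\sigma_2)^{-1/2}H^2\log T)$. The proofs use the graph only through the delays $r_j$. Both theorems therefore also hold, with $N=W=r=1$, for a single learner that must choose its model before seeing the feature.

The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower} and has two steps. The first builds an \emph{episode} of examples with bounded labels. Around a reference model $\bw$, the episode acts like $W$ copies of one example with feature $\bv$ and label noise of size $|\inner{\bv,\bw}|$.

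\begin{lemma}\label{lem:episode}
Let $\bw\in\R^d$, let $\bv$ be a unit vector, and let $\xi=\inner{\bv,\bw}$. Let $\delta>0$, and let $L\ge32\delta^{-3}\max\{r,W\|\bw\|^2/N\}$ be an integer. There is a finitely supported distribution of examples for $L+r$ consecutive rounds, satisfying Assumption~\ref{asm:bounded}, and a real function $\gamma$ of these examples, with the following properties. The sums range over these rounds and all agents.
\begin{enumerate}[label=(\roman*),nosep]
\item For every algorithm, seed and preceding sequence of examples, $\E\sum f_{t,j}(\bx_i(t))\ge\E\sum f_{t,j}(\bw)$.
\item For every outcome and every $\bx$, $\sum\big(f_{t,j}(\bw)-f_{t,j}(\bx)\big)\ge W\big(\gamma\inner{\bv,\bw-\bx}-\frac12\inner{\bv,\bw-\bx}^2\big)$.
\item $\E\gamma=0$, $|\gamma|\le|\xi|/\delta$, and $(1-6\delta)\xi^2\le\E\gamma^2\le\xi^2$.
\end{enumerate}
\end{lemma}

Most examples in an episode have very short features and pull the model outward. At a geometrically distributed time, all $W$ examples in transit toward agent $i$ have long features and label zero. The two effects cancel at $\bw$ in conditional expectation.

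The second step chains episodes, moving $\bw$ by a ridge update after each one. The final $\bw$ is the comparator. Losing a factor $1-\varepsilon$ in the coefficient of the logarithm would cost a factor $e^{\Theta(\varepsilon\nu)}$ in the theorem, so the errors must be summable over all scales of time. This creates a conflict. Full noise requires $\bv$ to be almost parallel to $\bw$, while the factor $d$ requires the directions $\bv$ to spread over $\R^d$. We resolve it with a cone around $\bw$ that first narrows and then widens again. The wide cone at the start makes $\bw$ settle quickly. The wide cone at the end recovers the determinant that was given up in between.

\appendix

\section{Auxiliary Lemmas}

We use the following standard facts throughout. They follow from the Sherman--Morrison formula, the matrix determinant lemma, the inequalities between means, and completing the square.

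\begin{lemma}\label{lem:aux}
Let $A\succ0$ be a $d\times d$ matrix, let $\bh\in\R^d$, and let $q=\bh^\top A^{-1}\bh$.
\begin{enumerate}[label=(\roman*)]
\item If $1+aq>0$ and $A'=A+a\bh\bh^\top$, then
\[
\det A'=(1+aq)\det A,\qquad A'^{-1}\bh=\frac{A^{-1}\bh}{1+aq},\qquad\tr A'^{-1}=\tr A^{-1}-\frac{a\|A^{-1}\bh\|^2}{1+aq}.
\]
\item $(d/\tr A^{-1})^d\le\det A\le(\tr A/d)^d$.
\item Let $F$ be a quadratic with Hessian $A$ and minimizer $\bx$. For $f=\frac12(\inner{\bh,\cdot}-y)^2$, $a\ge0$ and affine $\ell$,
\[
\min(F+af)=\min F+\frac{a}{1+aq}f(\bx),\qquad\min(F+\ell)=\min F+\ell(\bx)-\tfrac12\|\nabla\ell\|_{A^{-1}}^2.
\]
\end{enumerate}
\end{lemma}

We also use that, on positive definite matrices, $A\mapsto\ln\det A$ is concave and $A\mapsto\tr A^{-1}$ is convex and decreasing.

\section{Omitted Details from Section~\ref{sec:main}}

\subsection{Omitted Details in Sections~\ref{sec:upper} and~\ref{sec:analysis}}
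\label{app:upper}

For any family $Z_{t,j}$ of numbers, matrices or functions, define
\[
[Z]_t\triangleq\sum_{j=1}^N\beta_j\sum_{t-\bar r_j<t'\le t}Z_{t',j},\qquad\text{so that}\qquad[Z]_t-[Z]_{t-1}=\sum_{j=1}^N\beta_j\big(Z_{t,j}-Z_{t-\bar r_j,j}\big).
\]
The weights in $[Z]_t$ sum to $K$.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Write $\bx_t=\bx_i(t)$. By Lemma~\ref{lem:aux}(iii) and $|y_{t,i}|\le1$,
\begin{align*}
\min F_{t,j}&=\min F_t+f_{t,j}(\bx_t)\qquad(j\ne i),\\
\beta\min F_{t,i}&\ge\beta\min F_t+\tfrac12y_{t,i}^2-y_{t,i}\inner{\bh_{t,i},\bx_t}-\frac{q_{t,i}}{2\beta}.
\end{align*}
Evaluating the definition of $F_t$ at $\bx_t$ gives
\[
\kappa\min F_t\ge\tfrac12\inner{\bh_{t,i},\bx_t}^2+\sum_j\beta_j\min F_{t-\bar r_j,j}.
\]
Adding these relations, we obtain
\[
[\min F]_t-[\min F]_{t-1}\ge\sum_jf_{t,j}(\bx_t)-\frac{q_{t,i}}{2\beta}.
\]
The updates also give the identity of functions
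\[
[F]_t-[F]_{t-1}=f_{t,i}+\sum_{j\ne i}\frac{f_{t,j}}{1-q_{t,j}}.
\]
Sum the last two displays over $t$. The lemma follows from $[\min F]_0=0$, $[F]_0(\bx)=\frac{K\mu}2\|\bx\|^2$ and $[\min F]_T\le[F]_T(\bx)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $A_{t,j}=\nabla^2F_{t,j}$. Define auxiliary matrices by $\tilde A_{t,j}=\mu I_d$ for $t\le0$ and
\[
\tilde A_t=\frac1\kappa\Big(\omega_{t,i}\bh_{t,i}\bh_{t,i}^\top+\sum_j\beta_j\tilde A_{t-\bar r_j,j}\Big),\qquad\tilde A_{t,i}=\tilde A_t,\qquad\tilde A_{t,j}=\tilde A_t+\omega_{t,j}\bh_{t,j}\bh_{t,j}^\top\quad(j\ne i).
\]
By induction $\tilde A_t\preceq A_t$ and $\tilde A_{t,j}\preceq A_{t,j}$. Hence $\tilde q_{t,j}\triangleq\bh_{t,j}^\top\tilde A_t^{-1}\bh_{t,j}\ge q_{t,j}$. Concavity and Lemma~\ref{lem:aux}(i) give
\[
\sum_j\beta_j\ln\det\tilde A_{t-\bar r_j,j}\le\kappa\ln\det\tilde A_t+\kappa\ln\Big(1-\frac{\omega_{t,i}\tilde q_{t,i}}\kappa\Big)\le\kappa\ln\det\tilde A_t-\ln(1+\omega_{t,i}q_{t,i}).
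\]
For $j\ne i$ we have $\ln\det\tilde A_{t,j}\ge\ln\det\tilde A_t+\ln(1+\omega_{t,j}q_{t,j})$. Thus $[\ln\det\tilde A]_t$ grows by at least $\sum_j\ln(1+\omega_{t,j}q_{t,j})$ in round $t$. It starts at $Kd\ln\mu$, and by concavity its final value is at most $K\ln\det([\tilde A]_T/K)$. Since $[\tilde A]_T=K\mu I_d+\sum_{t,j}\omega_{t,j}\bh_{t,j}\bh_{t,j}^\top$, Lemma~\ref{lem:aux}(ii) proves the first claim.

For the second claim, convexity and monotonicity give $\kappa\tr A_t^{-1}\le\sum_j\beta_j\tr A_{t-\bar r_j,j}^{-1}$. We have $A_{t,i}=A_t$. For $j\ne i$, Lemma~\ref{lem:aux}(i) with $a=1/(1-q_{t,j})$ gives
\[
\tr A_{t,j}^{-1}=\tr A_t^{-1}-\|A_t^{-1}\bh_{t,j}\|^2\le\tr A_t^{-1}-q_{t,j}^2.
\]
So the nonnegative quantity $[\tr A^{-1}]_t$ starts at $Kd/\mu$ and falls by at least $\sum_{j\ne i}q_{t,j}^2$ in round $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The supremum in the definition of $\cV_{T,i}$ is attained at a minimizer $\bx$ of $\sum_{t,j}f_{t,j}+\lambda\|\cdot\|^2$. Comparing it with $\mathbf0$ gives $\sum_{t,j}f_{t,j}(\bx)\le NT/2$. Recall that $\lambda=dW\nu/2$, and note that $K\le2W$.

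\emph{Case 1: $d\nu\le4$.} The zero model gives $NT/2$. This suffices because $1+d(e^\nu-1)\le e^{d\nu}\le e^4$.

\emph{Case 2: $d\nu>4$ and $\nu<6$.} Take $\beta=1$ and $\mu=d\nu/2$, so that $K\mu/2\le\lambda$. Lemma~\ref{lem:decomp} and $q_{t,j}\le1/\mu$ give
\[
\Reg_{T,i}(\bx)-\lambda\|\bx\|^2\le\frac{NT}\mu+\frac T{2\mu}\le\frac{4NT}{d\nu}.
\]
This suffices because $1+d(e^\nu-1)\le(1+e^6)d\nu$.

\emph{Case 3: $\nu\ge6$.} Take $\mu=2d$ and $\beta=1/\nu$. Let $M=1+\|\bx\|$ and $Q=NT/(Wd^2)$. For $q\in[0,1/2]$ and $\omega\in[0,1]$,
\[
\frac{\omega q}{1-q}\le\ln(1+\omega q)+3q^2\qquad\text{and}\qquad q\le2\ln(1+q).
\]
Apply Lemma~\ref{lem:potential} twice. First use $\omega_{t,j}=2f_{t,j}(\bx)/M^2$, whose sum is at most $NT/M^2$. Then use $\omega_{t,j}=\ind\{j=i\}$. Lemma~\ref{lem:decomp} becomes
\[
\Reg_{T,i}(\bx)\le\frac{Kd}2M^2\Big(4+\ln\Big(1+\frac Q{M^2}\Big)\Big)+Kd\nu\ln(1+T).
\]
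Since $K\le W(1+1/\nu)$, we have $\lambda\ge\frac{Kd}2(\nu-1)$. Moreover,
\[
(\nu-1)(M-1)^2\ge(\nu-1)M^2-2\nu M\ge(\nu-2)M^2-\nu^2.
\]
Finally, $\ln z\le z-1$ and $\nu\ge6$ imply $\ln(1+Q/M^2)+6-\nu\le e^{6-\nu}Q/M^2$. Together these give
\[
\Reg_{T,i}(\bx)-\lambda\|\bx\|^2\le e^6\,\frac{NT}{de^\nu}+dW\nu\big(\nu+2\ln(1+T)\big).
\]
As $1+d(e^\nu-1)\le de^\nu$, this proves the theorem when $\nu\le6+\ln(2T)$. For larger $\nu$, use the parameters chosen for $6+\ln(2T)$ and monotonicity in $\lambda$. The first term is then $N/(2d)\le W$.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:lower}}
\label{app:lower}

We first construct one episode, and then the full sequence.

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
If $\delta\ge1$, use blank examples and $\gamma=0$. Otherwise set
\[
p=\frac1{\delta L},\qquad\eta=pr\le\frac{\delta^2}{32},\qquad\varepsilon=\sqrt{\frac{\delta W}{2NL}}\le1.
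\]
Number the rounds $t=1-r,\dots,L$. Draw $S\in\{1,2,\dots\}$ with $\Pr(S>m)=(1-p)^m$. Call the pair $(t,j)$
\begin{itemize}[nosep]
\item \emph{blank} if $S<t$;
\item \emph{long} if $t\le S\le\min\{t+r_j-1,L\}$;
\item \emph{short} otherwise.
\end{itemize}
If $S\le L$, agent $j$ has exactly $r_j$ long pairs, for a total of $W$. If $S>L$, there are none.

Let $\pi_t$ be the expected number of long pairs in round $t$, given $S\ge t$. Then $\pi_t\le pW\le\eta N$, and so
\[
b_t\triangleq\frac{\pi_t}{N-\pi_t}\le\frac{2pW}N.
\]
A blank pair carries $(\mathbf0,0)$. A long pair carries $(\sqrt{1-\delta}\,\bv,\,0)$. A short pair in round $t$ carries
\[
\Big(\varepsilon\bv,\ \ \varepsilon\xi+\frac{(1-\delta)\xi b_t}\varepsilon\Big).
\]
This label lies in $[-1,1]$, because the condition on $L$ gives
\[
\varepsilon^2\xi^2\le\frac1{64},\qquad\Big(\frac{\xi b_t}\varepsilon\Big)^2\le\frac{8W\xi^2}{N\delta^3L}\le\frac14.
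\]
The gradient at $\bw$ is $(1-\delta)\xi\bv$ for a long pair and $-(1-\delta)\xi b_t\bv$ for a short pair. By the choice of $b_t$,
\begin{equation}\label{eq:fair}
\E\Big[\sum_j\nabla f_{t,j}(\bw)\ \Big|\ S\ge t\Big]=\mathbf0.
\end{equation}
Define $\gamma$ by $\sum_{t,j}\nabla f_{t,j}(\bw)=W\gamma\bv$.

\emph{Proof of (i).} On the event $S<t$, all losses of round $t$ vanish. On the event $S\ge t$, every pair $(t',j)$ of the episode with $t'\le t-r_j$ is short, including the pairs of agent $i$ itself. Hence $\bx_i(t)$ is constant on this event. Convexity and \eqref{eq:fair} now give the claim for round $t$, and we sum over $t$.

\emph{Proof of (ii).} All features are multiples of $\bv$. As $L+r\le2L$, their squared norms sum to at most $(1-\delta)W+2NL\varepsilon^2=W$. Expanding the total loss around $\bw$ gives the claim.

\emph{Proof of (iii).} Equation~\eqref{eq:fair} gives $\E\gamma=0$. Let $S'=\min\{S,L\}$, and let $m_t$ be the number of short pairs in round $t$. Then $\gamma=(1-\delta)\xi G$, where
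\[
G=\ind\{S\le L\}-\sum_{t=1-r}^{S'}\frac{m_tb_t}W.
\]
We compare $G$ with
\[
G_0=\ind\{S\le L\}-pS'=\sum_{t=1}^L\ind\{S\ge t\}\big(\ind\{S=t\}-p\big).
\]
We have $|G_0|\le1/\delta$. The summands are martingale differences, so
\[
\E G_0^2=(1-p)\big(1-(1-p)^L\big)\in\big[(1-\delta)^2,1\big],
\]
where we used $p\le\delta$ and $(1-p)^L\le e^{-1/\delta}\le\delta$.

If $1\le t\le S'-r$, then $m_t=N$ and $\pi_t=\sum_j(1-(1-p)^{r_j})\in[(1-\eta)pW,pW]$. For these rounds, $|m_tb_t/W-p|\le2\eta p$. There remain $r$ rounds with $t\le0$ and at most $r$ further rounds, and in each of them $m_tb_t/W\in[0,2p]$. Therefore
\[
|G-G_0|\le2\eta pL+3pr=\frac{2\eta}\delta+3\eta\le\delta.
\]
It follows that $|G|\le1/\delta+\delta$ and $1-2\delta\le(\E G^2)^{1/2}\le1+\delta$. Multiplying by $(1-\delta)|\xi|$ proves both upper bounds in (iii). The lower bound is trivial for $\delta\ge1/6$. For smaller $\delta$ it follows from $(1-\delta)^2(1-2\delta)^2\ge1-6\delta$.
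\end{proof}

\paragraph{The adversary.}
Let $J\ge1$ be an integer, and let $B>0$ satisfy $B^2\ge Nr/W$. Both are chosen at the end. For $s=0,\dots,J$, define
\[
\delta_s=2^{-\min\{s,J-s\}/4},\qquad L_s=\big\lceil32\delta_s^{-3}WB^2/N\big\rceil.
\]
There are $J$ stages, numbered $0,\dots,J-1$, and stage $s$ consists of $d^22^s$ episodes. Number all episodes $k=1,\dots,n$, and let $s(k)$ be the stage of episode $k$. Start from $\Lambda_0=dI_d$ and any $\bw_1$ of norm $B$, and write $X_k=\|\bw_k\|^2$. Episode $k$, with $s=s(k)$, is generated as follows.
\begin{enumerate}
\item Let $\bz_k$ be a unit eigenvector for the largest eigenvalue of $\Lambda_{k-1}^{-1}$. Choose a unit vector $\bv_k$ with
\begin{equation}\label{eq:cone}
\inner{\bv_k,\bw_k}^2\ge(1-\delta_s)X_k,\qquad\inner{\bv_k,\bz_k}^2\ge\delta_s.
\end{equation}
The lines through $\bw_k$ and $\bz_k$ meet at an angle of at most $\pi/2=\arcsin\sqrt{\delta_s}+\arccos\sqrt{\delta_s}$, so such a vector exists on the arc between them. If $\bw_k=\mathbf0$, take $\bv_k=\bz_k$.

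\item Draw examples and $\gamma_k$ from Lemma~\ref{lem:episode}, with $\bw_k$, $\bv_k$, $L=L_s$ and
\[
\delta=\hat\delta_k\triangleq\delta_s\max\{1,X_k/B^2\}.
\]
The condition on $L$ holds because $\max\{r,WX_k/N\}\le(WB^2/N)\max\{1,X_k/B^2\}$.

\item Set $\Lambda_k=\Lambda_{k-1}+\bv_k\bv_k^\top$ and $\bw_{k+1}=\bw_k-\gamma_k\Lambda_k^{-1}\bv_k$.
\end{enumerate}
All rounds after the last episode are blank. The construction does not depend on the algorithm. Since $WB^2/N\ge r\ge1$, the number of rounds used is
\begin{equation}\label{eq:length}
\sum_{s=0}^{J-1}d^22^s(L_s+r)\le\frac{34d^2WB^2}N\sum_{s=0}^{J-1}2^s2^{3(J-s)/4}\le\frac{200\cdot2^Jd^2WB^2}N.
\end{equation}

Let $\E_k$ denote expectation given the episodes before $k$. These episodes determine $\bw_k$, $\bv_k$ and $\Lambda_k$, and hence also
\[
\tau_k\triangleq\tr\Lambda_k^{-1},\qquad D_k\triangleq\ln\frac{\det\Lambda_k}{\det\Lambda_0},\qquad\rho_k\triangleq\bv_k^\top\Lambda_k^{-1}\bv_k.
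\]
The sequence $\tau_k$ decreases from $\tau_0=1$, and $D_k$ increases from $D_0=0$. The next lemma records what the schedule $\delta_s$ achieves.

\begin{lemma}\label{lem:geometry}
For every outcome,
\[
\tau_{k-1}\le2\delta_{s(k)}\ \ \text{for all }k,\qquad D_n\ge d\ln(2^J/5),\qquad\sum_{k=1}^n\delta_{s(k)}(D_k-D_{k-1})\le C_1d.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cone}, $\|\Lambda_{k-1}^{-1}\bv_k\|^2\ge\delta_{s(k)}(\tau_{k-1}/d)^2$. Also $\bv_k^\top\Lambda_{k-1}^{-1}\bv_k\le1$. Lemma~\ref{lem:aux}(i) therefore gives
\[
\frac1{\tau_k}-\frac1{\tau_{k-1}}\ge\frac{\tau_{k-1}-\tau_k}{\tau_{k-1}^2}\ge\frac{\delta_{s(k)}}{2d^2}.
\]
Let $\tau^{(s)}$ and $D^{(s)}$ be the values after $s$ complete stages. For $s\ge1$, summing over stage $s-1$ yields
\[
1/\tau^{(s)}\ge2^s\delta_{s-1}/4\ge2^s\delta_s/5.
\]
The bound $1/\tau^{(s)}\ge2^s\delta_s/5$ also holds for $s=0$. Since $2^{-s}\le\delta_s^4$, we get $\tau^{(s)}\le\min\{1,5\delta_s^3\}\le2\delta_s$. This proves the first claim.

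After $s$ stages, the trace of $\Lambda$ is $d^22^s$. Lemma~\ref{lem:aux}(ii) gives
\[
d\ln(2^s\delta_s/5)\le D^{(s)}\le d\ln2^s.
\]
The second claim follows from $\delta_J=1$. The same display shows that $D^{(s+1)}-D^{(s)}\le d\ln(10/\delta_s)$. The third claim follows with $C_1=2\sum_{m\ge0}2^{-m/4}\ln(10\cdot2^{m/4})$.
\end{proof}

We next compare the noise generated along the way with the norm of the final comparator.

\begin{lemma}\label{lem:noise}
We have $\E X_{n+1}\ge B^2$ and
\[
\E\sum_{k=1}^n\gamma_k^2\rho_k\ge d\ln(2^J/5)\,\E X_{n+1}-C_2dB^2.
\]
\end{lemma}

\begin{proof}
Let $\Delta_k=\bw_{k+1}-\bw_k$. By Lemma~\ref{lem:episode}(iii), $(\bw_k)$ is a martingale. So $(X_k)$ is a submartingale, and $\E X_{n+1}\ge B^2$. Lemma~\ref{lem:aux}(i) gives $\|\Lambda_k^{-1}\bv_k\|^2\le\tau_{k-1}-\tau_k$. With Lemmas~\ref{lem:episode}(iii) and~\ref{lem:geometry}, we obtain
\[
\E_k\|\Delta_k\|^2\le X_k(\tau_{k-1}-\tau_k),\qquad\|\Delta_k\|\le\frac{\|\bw_k\|}{\delta_{s(k)}}\,\tau_k\le2\|\bw_k\|.
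\]
The first inequality shows that $X_ke^{\tau_{k-1}}$ is a supermartingale. As $\tau_{k-1}\le1$,
\begin{equation}\label{eq:future}
\E_kX_{n+1}\le X_ke^{\tau_{k-1}}\le(1+2\tau_{k-1})X_k\le(1+4\hat\delta_k)X_k.
\end{equation}
Squaring $X_{k+1}=X_k+2\inner{\bw_k,\Delta_k}+\|\Delta_k\|^2$ and using $\|\Delta_k\|\le2\|\bw_k\|$ gives
\[
X_{k+1}^2\le X_k^2+4X_k\inner{\bw_k,\Delta_k}+18X_k\|\Delta_k\|^2.
\]
Thus $X_k^2e^{18\tau_{k-1}}$ is also a supermartingale. By Doob's $L^2$ inequality, $X_*=\max_kX_k$ satisfies
\begin{equation}\label{eq:doob}
\E X_*^2\le4\,\E X_{n+1}^2\le4e^{18}B^4.
\end{equation}

By Lemma~\ref{lem:aux}(i), $D_k-D_{k-1}=-\ln(1-\rho_k)\le\rho_k/(1-\rho_k)$. Since $\rho_k\le\tau_k\le2\hat\delta_k$, this gives $\rho_k\ge(1-2\hat\delta_k)(D_k-D_{k-1})$. Combining it with Lemma~\ref{lem:episode}(iii) and \eqref{eq:cone},
\[
\E_k[\gamma_k^2\rho_k]\ge(1-9\hat\delta_k)X_k(D_k-D_{k-1}).
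\]
Indeed, this is trivial when $9\hat\delta_k\ge1$, and otherwise all the factors being multiplied are positive. By \eqref{eq:future}, the right side is at least
\[
(D_k-D_{k-1})\big(\E_kX_{n+1}-13\hat\delta_kX_k\big).
\]
The increment $D_k-D_{k-1}$ is determined before episode $k$, and $\hat\delta_kX_k\le\delta_{s(k)}(B^2+X_*^2/B^2)$. Taking expectations and summing over $k$, we get
\[
\E\sum_k\gamma_k^2\rho_k\ge\E[D_nX_{n+1}]-13\,\E\Big[\Big(B^2+\frac{X_*^2}{B^2}\Big)\sum_k\delta_{s(k)}(D_k-D_{k-1})\Big].
\]
Lemma~\ref{lem:geometry} and \eqref{eq:doob} complete the proof, with $C_2=13(1+4e^{18})C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J$ be the least integer with $2^J\ge5e^{\nu+C_2+2}$, and let
\[
B^2=\frac{NT}{200\cdot2^Jd^2W}.
\]
We first show that
\begin{equation}\label{eq:core}
\cV_{T,i}(\lambda)\ge dWB^2-dNr\ge\frac{e^{-C_2-2}}{2000}\cdot\frac{NT}{de^\nu}-dNr.
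\end{equation}
The second inequality follows from the minimality of $J$. If $B^2<Nr/W$, the first holds because $\cV_{T,i}\ge0$. Otherwise the adversary above is well defined, and by \eqref{eq:length} it fits in $T$ rounds.

For every $\bx$, the update of $\bw_k$ gives the identity
\[
2\gamma_k\inner{\bv_k,\bw_k-\bx}-\inner{\bv_k,\bw_k-\bx}^2=\|\bw_k-\bx\|_{\Lambda_{k-1}}^2-\|\bw_{k+1}-\bx\|_{\Lambda_k}^2+\gamma_k^2\rho_k.
\]
At $\bx=\bw_{n+1}$, the right sides sum to at least $\sum_k\gamma_k^2\rho_k$. Fix any algorithm and seed. Apply Lemma~\ref{lem:episode}(i) to each episode, conditionally on the earlier ones. Then apply Lemma~\ref{lem:episode}(ii) at $\bx=\bw_{n+1}$, which is allowed because (ii) holds for every outcome and every $\bx$. This gives
\[
\E\,\Reg_{T,i}(\bw_{n+1})\ge\frac W2\,\E\sum_{k=1}^n\gamma_k^2\rho_k.
\]
By Lemma~\ref{lem:noise}, the identity $\lambda=dW\nu/2$ and the choice of $J$,
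\[
\E\big[\Reg_{T,i}(\bw_{n+1})-\lambda\|\bw_{n+1}\|^2\big]\ge\frac{dW}2\Big(\big(\ln(2^J/5)-\nu\big)\E X_{n+1}-C_2B^2\Big)\ge dWB^2.
\]
Now average over the seed. The examples have a finitely supported distribution that is independent of the seed, so some fixed sequence achieves at least this value. This proves \eqref{eq:core}.

If $\nu\ge1$, then $de^\nu\le2\big(1+d(e^\nu-1)\big)$, and \eqref{eq:core} gives the theorem. If $\nu<1$, restrict the features to a subspace of dimension $d'=\max\{1,\lceil d\nu\rceil\}\le d$. In that dimension the exponent is $\nu'=d\nu/d'\le1$, and
\[
d'e^{\nu'}\le e(1+d\nu)\le e\big(1+d(e^\nu-1)\big).
\]
Applying \eqref{eq:core} in dimension $d'$ completes the proof.
\end{proof}

\end{document}
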